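# OPTIMAL SCHEDULING RULES FOR STOCHASTIC NETWORKS NEED NOT HAVE A FLUID LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal scheduling rules for multiclass queueing networks are known to attain the value of the fluid problem under fluid scaling. We show that this convergence of costs cannot be improved to convergence of trajectories. Our Markovian network has two stations and three classes. Two classes with equal holding costs and different service rates share the first station and feed a slower station with a higher holding cost. For all such data under the traffic condition, and for almost every initial state, no minimizer of the average cost optimality equation (with its standard solution of quadratic growth) has a fluid limit. We determine the exceptional states and all subsequential limits. These limits are deterministic and depend periodically on the logarithm of the scaling parameter. In one example the whole backlog at a fixed fluid time lies in the first buffer along one subsequence and in the second along another. Outside the exceptional states, every policy which does have a fluid limit exceeds the minimal cost of emptying the network by an amount proportional to the initial population, infinitely often. This order is sharp.

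**Keywords**

Multiclass queueing network, average cost optimality equation, fluid limit, safety stock, log-periodic oscillation

## 1 Introduction

An average cost optimal scheduling rule for a Markovian network is obtained by minimizing in the equation

$$G=\min_{u\in D(n)}\big[c(n)+\mathcal A^u h(n)\big],$$

where $c$ is the holding cost rate and $\mathcal A^u$ is the generator under action $u$. Since $h$ is rarely available, much of our knowledge about such rules comes from the *fluid problem*. One starts the network with a population of order $\gamma$ and divides space and time by $\gamma$. Bäuerle (2002), building on Meyn (1997), proves that the scaled cost of an optimal rule tends to the value of the fluid problem. She also shows that the fluid problem has a scale invariant optimal feedback when its solution is unique. In the opposite direction, Bäuerle (2000) and Maglaras (2000) construct policies which follow an optimal fluid trajectory.

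These results suggest that an optimally controlled network with a large population follows some optimal fluid trajectory. If the fluid problem has only one solution, this is a consequence of tightness and the convergence of costs. Otherwise the arguments give convergence only along subsequences (cf. Dai (1995) and section 6 of Bäuerle (2002)). One might still expect the noise to select one fluid solution, or at least one probability distribution on fluid solutions.

We show that this is false in a small feedforward network. Classes 1 and 2 arrive at station 1 with rates $\alpha_1,\alpha_2>0$ and become class 3 at station 2. The service rates and holding costs are arbitrary subject to

$$\mu_1>\mu_2>\mu_3>\alpha_1+\alpha_2,\qquad 0<c_1=c_2<c_3 .$$

An *optimal rule* means any minimizer of the optimality equation for the solution of quadratic growth recalled in section 2. For initial fluid states $x$ with $x_1,x_2>0$ we prove the following.

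(i) Under every optimal rule, the scaled process converges along each subsequence on which the fractional part of $\log\gamma/\log(\mu_1/\mu_3)$ converges. The limit is the unique solution of an explicit convex problem (Theorem 8).

(ii) The full sequence converges if and only if $x$ lies in an explicit finite, possibly empty, union of planes (Corollary 9).

(iii) Off these planes, any sequence of policies with a fluid limit, random or not, exceeds the minimal expected cost of emptying the network by at least a constant times $\gamma$ for infinitely many $\gamma$. The order $\gamma$ cannot be increased (Theorem 10).

(iv) The oscillation can be as large as the state itself. Take $\mu=(4,2,1)$, $\alpha_1=0.65$, $\alpha_2=0.3$, $c=(1,1,2)$ and $X(0)=(\gamma,\gamma,0)$. Under every optimal rule we have, in probability,

$$\frac{X(18\gamma)}{\gamma}\to(1.1,\,0,\,0)\ \text{ for }\gamma=4^k,\qquad \frac{X(18\gamma)}{\gamma}\to(0,\,1.1,\,0)\ \text{ for }\gamma=2\cdot4^k .$$

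The effect does not come from breaking ties badly, since all optimal rules have the same subsequential limits. Its cause is a safety stock of logarithmic size at station 2. The fluid problem does not care which class replenishes this stock, and neither does the cost term of order $\gamma\log\gamma$. The choice is made by the term of order $\gamma$. Because the stock is an integer, the advantage of a fast job over a slow one in this term is a periodic function of the logarithm of the population.

The closest earlier work concerns safety stocks. Gajrat/Hordijk/Ridder (2003) study the first correction to the fluid value in a controlled tandem queue. Meyn (2005) uses state dependent safety stocks to obtain fluid-scale optimality and logarithmic bounds on the average cost gap. The balance between a logarithmic stock and rare starvation is taken from these papers. We go one term further in the expansion and show that this term moves the trajectory on the fluid scale. Random fluid limits under prescribed polling disciplines appear in Foss/Kovalevskii (1999) and Remerova/Foss/Zwart (2014). Oscillation caused by rounding a logarithm is classical for discrete maxima (Anderson (1970)). Failure of selection is known for specially constructed Gibbs measures (Chazottes/Hochman (2010)) and small noise limits (Galeati/Giovagnini/Sorella (2026)). We know of no earlier queueing network in which optimality excludes a fluid limit.

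Sections 2 and 3 describe the network and its fluid problem. Section 4 solves a linear program for the safety stock and uses it to define a selection problem on the fluid solutions. Sections 5 and 6 prove matching bounds on the cost of the network. The main results follow in section 7, and section 8 describes the oscillation in two special cases.

## 2 The stochastic network problem

Arrivals are Poisson and service times are exponential, all independent. Service may be preempted, split or withheld. By a choice of units for time and cost we assume

$$\mu_1=r>\mu_2=s>\mu_3=1>\alpha:=\alpha_1+\alpha_2,\qquad c_1=c_2=\eta>0,\quad c_3=\eta+1 .$$

Put $\delta=1-\alpha$. For a state $n\in\mathbb N_0^3$ write $w=n_1+n_2+n_3$ and $y=n_3$, so that $c(n)=\eta w+y$. The *admissible actions* are

$$D(n)=\{u\in[0,1]^3\mid u_1+u_2\le1,\ \ n_k=0\Rightarrow u_k=0\}.$$

The generator $\mathcal A^u$ has the jumps $e_1$, $e_2$, $e_3-e_1$, $e_3-e_2$, $-e_3$ with rates $\alpha_1$, $\alpha_2$, $ru_1$, $su_2$, $u_3$. We abbreviate

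$$v=ru_1+su_2,\qquad \sigma=1-v/r\in[0,1].$$

A *policy* $\pi$ is any non-anticipating choice of admissible actions. The state process is $X(t)$, and $W(t)$, $Y(t)$ are the corresponding values of $w$, $y$. The letter $C$ denotes constants which may change from line to line and do not depend on the network state or on $\gamma$.

Let $V_\pi(n)$ be the expected cost under $\pi$ until the network is first empty, and let $V=\inf_\pi V_\pi$. Consider a fixed server assignment whose service rates exceed $\alpha_1$, $\alpha_2$ and $\alpha$, respectively. It yields a stable Jackson network. For large $A$, the function $A(n_1^2+n_2^2)+w^2$ then has drift at most $C-\varepsilon w$ with some $\varepsilon>0$. Hence the cost of emptying the network with this assignment is at most $C(1+w^2)$.

Corollary 6 of Bäuerle (2002) and its proof give a solution of

$$G=\min_{u\in D(n)}\big[c(n)+\mathcal A^uh(n)\big] \tag{1}$$

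whose minimizers are average cost optimal, with $h$ between zero and the emptying cost just considered. Thus

$$G\ge0,\qquad 0\le h(n)\le C(1+w^2),\qquad V(n)\le C(1+w^2). \tag{2}$$

We use only (1) and (2). An *optimal rule* $f^*$ is any minimizer in (1).

Throughout we fix $x\in\mathbb R^3$ with $x_1,x_2>0$ and $x_3\ge0$, and set

$$T=(x_1+x_2+x_3)/\delta,\qquad t_0=x_3<T .$$

For $\gamma\in\mathbb N$ the network starts in $n^\gamma=\lfloor\gamma x\rfloor$, whose values of $w$ and $y$ are denoted by $w^\gamma$ and $y^\gamma$. It is controlled by a policy $\pi^\gamma$, and we put

$$X^\gamma(t)=X(\gamma t)/\gamma,\qquad 0\le t\le T .$$

Since jumps and rates are bounded, these processes are tight and their limit points are continuous. The policies *have a fluid limit at $x$* if $X^\gamma$ converges in distribution as $\gamma\to\infty$. Finally we write

$$k_\gamma=\lfloor\log_r\gamma\rfloor,\qquad \phi_\gamma=\gamma r^{-k_\gamma}\in[1,r),\qquad \hat Y=Y-k_\gamma .$$

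We call $\phi_\gamma$ the *phase* of $\gamma$ and $\hat Y$ the *level* of the stock.

## 3 The fluid problem

The fluid problem is to minimize $\int_0^\infty c(\xi(t))\,dt$ subject to $\xi(0)=x$, $\xi\ge0$ and

$$\dot\xi_1=\alpha_1-ru_1,\qquad \dot\xi_2=\alpha_2-su_2,\qquad \dot\xi_3=ru_1+su_2-u_3, \tag{3}$$

where $u(t)\in[0,1]^3$ and $u_1+u_2\le1$. Its value is $V^F(x)$.

For measurable $\theta:[t_0,T]\to[0,1]$, let $\xi[\theta]$ solve (3) on $[0,T]$ with the following control. Station 2 always works. Station 1 idles before $t_0$ and afterwards uses

$$ru_1=\theta,\qquad su_2=1-\theta .$$

This control is feasible because $r,s>1$. Let $\Theta$ be the set of all $\theta$ with $\xi[\theta]\ge0$, where functions which agree a.e. are identified.

On $[t_0,T]$ we have $\xi_3=0$ and $\xi_1+\xi_2=\delta(T-t)$. Therefore every $\theta\in\Theta$ satisfies $\xi[\theta](T)=0$ and has the mean value

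$$\bar\theta=\frac{x_1+\alpha_1T}{T-t_0}=1-\frac{x_2+\alpha_2T}{T-t_0}\in(\alpha_1,1-\alpha_2). \tag{4}$$

The constant $\bar\theta$ belongs to $\Theta$. Its trajectory is linear on $[t_0,T]$ and has $\xi_1,\xi_2>0$ before $T$.

**Lemma 1:**
We have $V^F(x)=\frac{\eta}{2\delta}(x_1+x_2+x_3)^2+\frac12x_3^2$. The optimal trajectories are exactly the $\xi[\theta]$ with $\theta\in\Theta$, continued by zero after $T$.

*Proof:* Every feasible trajectory satisfies $\xi_1+\xi_2+\xi_3\ge\delta(T-t)^+$ and $\xi_3\ge(x_3-t)^+$. Both bounds are equalities for all $t$ precisely for the stated trajectories. Integration gives the value. □

## 4 Safety stocks and the selection problem

**A. The safety stock problem**

A *profile* $P=(p,a,b)$ consists of three non-negative sequences on $\mathbb Z$ with

$$\sum_jp_j=1,\qquad a_j+b_j\le p_j,\qquad p_{j+1}=ra_j+sb_j . \tag{5}$$

Here $p_j$ will be the fraction of time spent at level $j$, and $a_j$, $b_j$ the effort given there to classes 1 and 2. Define

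$$\theta(P)=r\sum_ja_j\in[0,1],\qquad \kappa(P)=\sum_jr^{-j}\Big(p_j-\frac{p_{j+1}}r\Big)=\lim_{j\to-\infty}r^{-j}p_j .$$

The terms of the last sum are non-negative. If $\kappa(P)<\infty$, then $p_j\le\kappa(P)r^j$, and for $z>0$ we can define the cost

$$\Gamma_z(P)=\sum_jjp_j+z\kappa(P)\in(-\infty,\infty].$$

The two terms account for holding the stock and for starving station 2. Note that $\kappa(P)<\infty$ implies $\theta(P)>0$. Indeed, $a\equiv0$ would give $p_{j-i}\ge s^{-i}p_j$ for all $i\ge0$.

For $k\in\mathbb Z$ and $m\in\mathbb N_0$, the *threshold profile* $P^{k,m}$ serves class 1 at levels $j<k$, serves class 2 at levels $k\le j<k+m$, and idles otherwise. Put

$$N_m=\frac1{r-1}+\sum_{i=0}^ms^i,\qquad \theta_m=\frac{N_0}{N_m}, \tag{6}$$

so that $1=\theta_0>\theta_1>\dots\to0$. For $P^{k,m}$, the number $N_mp_{k+i}$ equals $r^i$ if $i\le0$, equals $s^i$ if $0\le i\le m$, and is zero if $i>m$. Consequently $\theta(P^{k,m})=\theta_m$ and $\kappa(P^{k,m})=r^{-k}/N_m$. With $\nu_m$ denoting the mean level of $P^{0,m}$, let

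$$F_m(z)=\min_k\Gamma_z(P^{k,m})=\nu_m+\min_{k\in\mathbb Z}\Big(k+\frac{zr^{-k}}{N_m}\Big).$$

This function is continuous and piecewise affine. Its kinks form the set

$$\mathcal Z_m=\{r^kN_m/(r-1)\mid k\in\mathbb Z\},$$

and $0<zF_m'(z)\le r/(r-1)$ between them. From $N_{m+1}=sN_m+\frac{r-s}{r-1}$ we get $N_m<N_{m+1}<rN_m$. Thus the points of $\mathcal Z_m$ and $\mathcal Z_{m+1}$ strictly alternate.

Let $F(z,\cdot)$ be the linear interpolation of the points $(\theta_m,F_m(z))$, with $F(z,0)=\infty$. For $\theta>0$ we have

$$F(rz,\theta)=F(z,\theta)+1,\qquad |F(z,\theta)-F(z',\theta)|\le\tfrac r{r-1}\,|\log(z/z')| . \tag{7}$$

The slope of $F(z,\cdot)$ on $[\theta_{m+1},\theta_m]$ is $-\lambda_m(z)$, where

$$\lambda_m(z)=\frac{F_{m+1}(z)-F_m(z)}{\theta_m-\theta_{m+1}} .$$

Finally put $d_0=0$, $d_i=i+sd_{i-1}$ and $\ell_m=(1-s/r)d_m$. Then $0=\ell_0<\ell_1<\dots$.

Threshold rules and the recursion in the next proof are familiar from service rate control (Crabill (1972), George/Harrison (2001)). What we need is the exact dependence on $z$.

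**Lemma 2:**

a) The function $\lambda_m$ equals $\ell_m$ on $\mathcal Z_m$, equals $\ell_{m+1}$ on $\mathcal Z_{m+1}$, and is affine between neighbouring points of $\mathcal Z_m\cup\mathcal Z_{m+1}$.

b) $F(z,\cdot)$ is convex, non-increasing and lower semicontinuous on $[0,1]$.

c) Every profile with $\kappa(P)<\infty$ satisfies $\Gamma_z(P)\ge F(z,\theta(P))$. For each $z>0$ and $\theta\in(0,1]$, equality holds for some convex combination $P$ of two threshold profiles with $\theta(P)=\theta$.

*Proof:* Fix $m$ and $z=rN_m/(r-1)\in\mathcal Z_m$. Let

$$M(\beta)=\max\{0,\ s\beta,\ r(\beta-\ell_m)\}.$$

The three entries attain the maximum on $(-\infty,0]$, $[0,d_m]$ and $[d_m,\infty)$, respectively. Put $\beta_j=m-j$ for $j\ge m$ and continue downwards by

$$\beta_{j-1}=m+1-j+M(\beta_j). \tag{8}$$

Then (8) holds for all $j\in\mathbb Z$. By induction, $\beta_j$ is decreasing in $j$ and $\beta_j=d_{m-j}$ for $0\le j\le m$. For $j\le0$ the recursion is therefore linear. Using $(s-1)d_m+m+1=\sum_{i=0}^ms^i$, substitution shows that

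$$\beta_j=\frac zr(r^{-j}-1)+\frac j{r-1}+d_m,\qquad j\le0 .$$

Let $P$ have finite $\kappa(P)$ and finite mean. By (5),

$$p_jM(\beta_j)\ge ra_j(\beta_j-\ell_m)+sb_j\beta_j=p_{j+1}\beta_j-\ell_mra_j .$$

With (8) this becomes

$$(j-m-1)p_j+\ell_mra_j\ge p_{j+1}\beta_j-p_j\beta_{j-1}.$$

The product $p_j\beta_{j-1}$ tends to $0$ as $j\to\infty$ and to $z\kappa(P)$ as $j\to-\infty$. Summation gives

$$\Gamma_z(P)+\ell_m\theta(P)\ge m+1, \tag{9}$$

which is trivial if the mean is infinite.

All these inequalities are equalities for $P^{0,m}$, for $P^{0,m+1}$ and, if $m\ge1$, for $P^{1,m-1}$. Hence $F_i(z)+\ell_m\theta_i=m+1$ for all $i\ge0$ with $|i-m|\le1$. So $\lambda_m(z)=\ell_m$, and also $\lambda_{m-1}(z)=\ell_m$ if $m\ge1$. By (7) these identities hold on all of $\mathcal Z_m$. This proves a).

It follows that $0\le\lambda_{m-1}\le\ell_m\le\lambda_m$, which gives convexity and monotonicity. Moreover $F_{m+1}-F_m\ge\ell_m(\theta_m-\theta_{m+1})$, and the two factors have the orders $s^m$ and $s^{-m}$. Thus $F_m(z)\to\infty$, which completes b).

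For c), let $\theta(P)\in[\theta_{m+1},\theta_m]$. Inequality (9), used for $m$ and for $m+1$, proves the claim at one point of $\mathcal Z_m$ and at one point of $\mathcal Z_{m+1}$. Shifting a profile up by one level and multiplying $z$ by $r$ adds 1 to both sides. So the claim holds on $\mathcal Z_m\cup\mathcal Z_{m+1}$. Between neighbouring points of this set both sides are affine in $z$, so it holds for all $z$. To obtain equality, mix the profiles which attain $F_m(z)$ and $F_{m+1}(z)$. □

**B. The selection problem**

For $\phi>0$ and $\theta\in\Theta$ define

$$z_\phi(t)=\eta\phi(T-t),\qquad J_\phi(\theta)=\int_{t_0}^TF(z_\phi(t),\theta(t))\,dt,\qquad J_\phi^*=\inf_{\theta\in\Theta}J_\phi(\theta).$$

The integrand is at least $\log_rz_\phi(t)-C$, and $J_\phi(\bar\theta)$ is finite. By (7), $J_{r\phi}=J_\phi+T-t_0$.

**Definition:**
The state $x$ is *exceptional* if the number $\bar\theta$ in (4) equals one of the numbers $\theta_m$ in (6).

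Only finitely many $\theta_m$ lie in $(\alpha_1,1-\alpha_2)$. For each of them, $x_1+\alpha_1T=\theta_m(T-x_3)$ is a non-trivial linear equation in $x$. The exceptional states thus lie in finitely many planes.

**Theorem 3:**

a) $J_\phi$ has a unique minimizer $\theta^\phi\in\Theta$. The trajectory $\xi^\phi=\xi[\theta^\phi]$ depends continuously on $\phi$ in the uniform norm, and $\xi^{r\phi}=\xi^\phi$.

b) If $x$ is exceptional, then $\theta^\phi\equiv\bar\theta$ for all $\phi$.

c) If $x$ is not exceptional, then

$$\Delta:=\int_0^1\big[J_{r^\omega}(\bar\theta)-J^*_{r^\omega}\big]\,d\omega>0,$$

and every $\theta\in\Theta$ satisfies $\int_0^1[J_{r^\omega}(\theta)-J^*_{r^\omega}]\,d\omega\ge\Delta$. In particular, $\phi\mapsto\xi^\phi$ is not constant.

*Proof:* a) The set $\Theta$ is convex and weakly compact in $L^2$. The functional $J_\phi$ is convex and, by Fatou's lemma, strongly lower semicontinuous. So it is weakly lower semicontinuous and has a minimizer. We claim:

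(∗) If $\theta$ is a minimizer and $\xi_1[\theta],\xi_2[\theta]>0$ on an open interval $O\subset(t_0,T)$, then $\theta(t)\in\{\theta_0,\theta_1,\dots\}$ for a.e. $t\in O$.

Suppose not. Since $\theta>0$ a.e., there are $m$, $\varepsilon>0$ and a compact set $E\subset O$ of positive measure on which $\theta_{m+1}+\varepsilon\le\theta\le\theta_m-\varepsilon$. By Lemma 2 a), the level sets of $t\mapsto\lambda_m(z_\phi(t))$ are countable. We can therefore split $E$ into sets $E_+$ and $E_-$ of equal measure such that this function is larger on $E_+$ than on $E_-$. For small $\varepsilon'>0$, the function $\theta+\varepsilon'(1_{E_+}-1_{E_-})$ belongs to $\Theta$ and has strictly smaller cost. This proves (∗).

Now let $\theta,\theta'$ be different minimizers. Their midpoint is a minimizer too, so $F(z_\phi(t),\cdot)$ is affine between $\theta(t)$ and $\theta'(t)$ for a.e. $t$. Outside $\bigcup_m\mathcal Z_m$ the numbers $\lambda_m(z)$ are strictly increasing in $m$. Hence, for a.e. $t$ with $\theta(t)\ne\theta'(t)$, the midpoint is not one of the $\theta_m$.

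Take a maximal open interval on which the two trajectories differ. There the midpoint trajectory has $\xi_1,\xi_2>0$, and $\theta\ne\theta'$ on a subset of positive measure. This contradicts (∗).

If $\phi_i\to\phi$, then (7) and lower semicontinuity show that every weak limit point of $\theta^{\phi_i}$ minimizes $J_\phi$. Weak convergence of controls implies uniform convergence of trajectories, which gives continuity. Periodicity follows from $J_{r\phi}=J_\phi+T-t_0$.

b) Let $\bar\theta=\theta_m$. Since $\lambda_{m-1}\le\ell_m\le\lambda_m$, we have $F(z,\theta)\ge F(z,\bar\theta)-\ell_m(\theta-\bar\theta)$ for all $z$ and $\theta$. Integrate and use that each element of $\Theta$ has mean $\bar\theta$.

c) By (∗), the constant $\bar\theta$ is not a minimizer for any $\phi$. Hence $\Delta>0$. By (7), the convex function

$$\bar F(\theta)=\int_0^1\big[F(r^\omega z,\theta)-\log_r(r^\omega z)\big]\,d\omega$$

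does not depend on $z$. Jensen's inequality now gives

$$\int_0^1\big[J_{r^\omega}(\theta)-J_{r^\omega}(\bar\theta)\big]\,d\omega=\int_{t_0}^T\big[\bar F(\theta(t))-\bar F(\bar\theta)\big]\,dt\ge0 .\qquad□$$

## 5 A lower bound

We stop the network shortly before it is empty. Let

$$\tau=\inf\{t\mid W(t)\le\gamma^{2/5}\},\qquad K_\gamma(\pi)=E^\pi\int_0^\tau c(X(t))\,dt,\qquad I=\int_0^\tau(1-u_3(t))\,dt .$$

Define the *residual cost* $R_\gamma(\pi)$ by

$$K_\gamma(\pi)=V^F(n^\gamma)+\gamma\big[(T-t_0)k_\gamma+B+R_\gamma(\pi)\big], \tag{10}$$

where

$$B=\eta T\Big(\frac12+\frac\alpha\delta+\frac{1\{x_3=0\}}{r-1}\Big)+\frac{x_3}2 .$$

The population is at most $w^\gamma$ plus a Poisson process. So Dynkin's formula holds at bounded stopping times for all functions of polynomial growth. If $K_\gamma(\pi)<\infty$, then $E\int_0^\tau(1+W)\,dt<\infty$. In that case the formula also holds at $\tau$ for every function whose jumps are $O(1+w)$, because the sum of the absolute jumps is integrable.

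For $q>1$ let

$$H_q(n)=\frac\eta\delta\Big[\frac{w(w+1)}2+\frac{wq^{-y}}{q-1}\Big].$$

The pair $(w,y)$ jumps by $(1,0)$, $(0,1)$ and $(-1,-1)$ with rates $\alpha$, $v$ and $u_3$. Hence

$$\eta w+\mathcal A^uH_q=\frac\eta\delta\Big[\alpha+w(1-u_3)(1-q^{-y})+wq^{-y}\Big(1-\frac vq\Big)+\frac{\alpha-qu_3}{q-1}\,q^{-y}\Big]. \tag{11}$$

For fixed $L\in\mathbb N_0$ put $\Phi(n)=H_r(n)+\sum_{i=0}^y(i-k_\gamma-L)^+$. With $j=y-k_\gamma$ we obtain

$$c+\mathcal A^u\Phi=k_\gamma+\frac{\eta\alpha}\delta+\min(j,L)+\frac\eta\delta\,wr^{-y}\sigma+\frac\eta\delta\,\frac{\alpha-ru_3}{r-1}\,r^{-y}+\rho, \tag{12}$$

where

$$\rho=(1-u_3)\Big[\frac\eta\delta w(1-r^{-y})+(j-L)^+\Big]+v\,(j+1-L)^+\ \ge0 .$$

Evaluation at the initial state gives

$$\Phi(n^\gamma)+\gamma T\Big(k_\gamma+\frac{\eta\alpha}\delta\Big)=V^F(n^\gamma)+\gamma\big[(T-t_0)k_\gamma+B-Lt_0\big]+o(\gamma). \tag{13}$$

**Lemma 4:**
Suppose that $K_\gamma(\pi^\gamma)<\infty$ and $K_\gamma(\pi^\gamma)-G\,E\tau\le V^F(n^\gamma)+C\gamma\log\gamma$ along a sequence $\gamma\to\infty$. Then

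$$EI=O(\gamma^{3/5}\log\gamma),\qquad E\tau=\gamma T+O(\gamma^{3/5}\log\gamma).$$

The assumption holds in particular if $R_\gamma(\pi^\gamma)$ is bounded above.

*Proof:* Dynkin's formula for $w$ gives $\delta E\tau=w^\gamma-EW(\tau)+EI$. The function $Q=\frac\eta{2\delta}w(w+1)+\frac12y(y+1)$ satisfies $c+\mathcal A^uQ\ge\frac\eta\delta w(1-u_3)$. Hence

$$K_\gamma(\pi^\gamma)\ge V^F(n^\gamma)-C\gamma^{4/5}+\frac\eta\delta\gamma^{2/5}EI .$$

Together with the assumption, these relations give $(\eta\gamma^{2/5}-G)EI\le C\gamma\log\gamma$. Both estimates follow. □

The next proof uses occupation measures for the fast variable $\hat Y$, as in Hunt/Kurtz (1994).

**Theorem 5:**
Suppose that along a sequence $\gamma\to\infty$ we have $\phi_\gamma\to\phi$, $\sup_\gamma R_\gamma(\pi^\gamma)<\infty$ and $X^\gamma\Rightarrow\bar X$. Then $\bar X=\xi[\theta]$ a.s. for a random $\theta\in\Theta$, and

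$$\liminf_\gamma R_\gamma(\pi^\gamma)\ge E\,J_\phi(\theta).$$

*Proof:* Write $R_\gamma=R_\gamma(\pi^\gamma)$ and pass to a subsequence which realizes the lower limit.

*Step 1: bounds at low levels.* Let $q=r^{1/3}$ and consider the finite numbers

$$S_\gamma=\frac1\gamma E\int_0^\tau\frac\eta\delta Wr^{-Y}\sigma\,dt,\qquad U_\gamma=\frac1\gamma E\int_0^\tau q^{-\hat Y}dt .$$

We have $\Phi(X(\tau))=O(\gamma^{4/5})$ and $r^{-Y}\le C\gamma^{-1/3}q^{-\hat Y}$. So (12), (13) and Lemma 4 give, for each fixed $L$,

$$R_\gamma\ge\frac1\gamma E\int_0^\tau\min(\hat Y,L)\,dt-Lt_0+S_\gamma-C\gamma^{-1/3}U_\gamma+o(1). \tag{14}$$

By concavity, $\mathcal A^u\sqrt w\le(1-u_3-\delta)/(2\sqrt w)$. Therefore

$$\delta\,E\int_0^\tau W^{-1/2}dt\le2\sqrt{w^\gamma}+\gamma^{-1/5}EI\le C\sqrt\gamma .$$

Next, $\mathcal A^uq^{-y}\le(q-1)q^{-y}(1-q^2+q^2\sigma)$. Dynkin's formula and Hölder's inequality yield

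$$E\int_0^\tau q^{-Y}dt\le C+C\,E\int_0^\tau\sigma q^{-Y}dt\le C+C(\gamma S_\gamma)^{1/3}\Big(E\int_0^\tau W^{-1/2}dt\Big)^{2/3}.$$

Multiplying by $q^{k_\gamma}/\gamma\le\gamma^{-2/3}$, we get $U_\gamma\le C+CS_\gamma^{1/3}$. On the other hand, (14) with $L=0$ gives $S_\gamma\le C+CU_\gamma$. Thus $S_\gamma$ and $U_\gamma$ are bounded. In particular,

$$\frac1\gamma E\int_0^\tau1\{\hat Y=j\}\,dt\le Cq^j,\qquad j\in\mathbb Z. \tag{15}$$

*Step 2: passage to the limit.* The process $W(t)+\delta t-\int_0^t(1-u_3)\,dt'$ is a martingale with bounded jumps and rates. Since $EI=o(\gamma)$,

$$\sup_{t\le\min(\tau/\gamma,\,2T)}\big|W(\gamma t)/\gamma-\delta(T-t)\big|\to0\quad\text{in probability.}$$

As $W\ge0$ and $W(\tau)=o(\gamma)$, it follows that $\tau/\gamma\to T$ in probability. The means converge by Lemma 4, so the convergence also holds in $L^1$.

Consider on $[0,T]$ the uniformly Lipschitz processes

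$$\frac1\gamma\int_0^{\gamma t\wedge\tau}(u_1,u_2)\,dt',\qquad \frac1\gamma\int_0^{\gamma t\wedge\tau}1\{\hat Y=j\}\,(1,u_1,u_2)\,dt',\quad j\in\mathbb Z .$$

Along a further subsequence they converge in distribution jointly with $X^\gamma$. Denote the densities of their limits by $(\bar u_1,\bar u_2)$ and $(p_j,a_j,b_j)$, and put $p_\infty=1-\sum_jp_j$. The process $\bar X$ solves (3) with the control $(\bar u_1,\bar u_2,1)$. Almost surely, for a.e. $t$,

$$a_j+b_j\le p_j,\qquad 0\le\bar u_1-\sum_ja_j\le p_\infty,\qquad p_{j+1}=ra_j+sb_j .$$

The first two relations are inherited from the network. For the third, note that the numbers of jumps $j\to j+1$ and $j+1\to j$ differ by at most one. They differ from their compensators by $O(\sqrt\gamma)$ in $L^2$. The compensator of the second number differs from the time spent at level $j+1$ by at most $I$.

Furthermore, $p_\infty=1$ a.e. on $\{t\mid\bar X_3(t)>0\}$. This set contains $[0,t_0)$, because $\bar X_3(t)\ge x_3-t$.

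*Step 3: the cost.* In the first term of (14) write $\min(j,L)=L-(L-j)^+$. By (15) and dominated convergence, this term tends to

$$E\int_0^T\Big[\sum_j\min(j,L)p_j+Lp_\infty\Big]dt .$$

In $S_\gamma$ we have $Wr^{-Y}=(W/\gamma)\phi_\gamma r^{-\hat Y}$, and every level contributes a non-negative amount. Fatou's lemma therefore gives

$$\lim_\gamma R_\gamma\ge E\int_{t_0}^T\Big[\sum_j\min(j,L)p_j+Lp_\infty+z_\phi(t)\sum_jr^{-j}\Big(p_j-\frac{p_{j+1}}r\Big)\Big]dt .$$

The integrand increases with $L$ and has an integrable lower bound by (15). Let $L\to\infty$. Since the left side is bounded above, a.s. $p_\infty=0$ a.e. on $(t_0,T)$. There $P(t)=(p(t),a(t),b(t))$ is a profile with finite $\kappa$. With $\theta(t)=\theta(P(t))$, Lemma 2 c) gives

$$\lim_\gamma R_\gamma\ge E\int_{t_0}^T\Gamma_{z_\phi(t)}(P(t))\,dt\ge E\int_{t_0}^TF(z_\phi(t),\theta(t))\,dt .$$

It remains to identify $\bar X$. From $p_\infty=0$ and continuity we get $\bar X_3=0$ on $[t_0,T]$. By (3), $\bar X_3(t_0)=0$ forces $\bar u_1=\bar u_2=0$ before $t_0$. After $t_0$ we have $r\bar u_1=\theta$ and $s\bar u_2=1-\theta$. Hence $\bar X=\xi[\theta]$, and $\theta\in\Theta$ because $\bar X\ge0$. □

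## 6 Policies which attain the bound

A *plan* consists of times $t_0<t_1<\dots<t_l=T$ and profiles $P^1,\dots,P^l$, each a finite convex combination of threshold profiles. Let $\theta$ be the step function with value $\theta(P^i)$ on $[t_{i-1},t_i)$. We require that, for some $\varepsilon>0$,

$$\min\big(\xi_1[\theta](t),\,\xi_2[\theta](t)\big)\ge\varepsilon(T-t),\qquad 0\le t\le T. \tag{16}$$

**Lemma 6:**
For every plan there are policies $\pi^\gamma$ with $X^\gamma\Rightarrow\xi[\theta]$ and

$$R_\gamma(\pi^\gamma)\le\sum_{i=1}^l(t_i-t_{i-1})\,\Gamma_{z_i}(P^i)+o(1),\qquad z_i=z_{\phi_\gamma}(t_{i-1}).$$

*Proof:* Let *rule $i$* use $u_3=1\{y>0\}$ and, at level $j$, the efforts $(u_1,u_2)=(a^i_j,b^i_j)/p^i_j$, with $0/0=0$. Choose $L$ such that, for every $i$, we have $u_1=1$ for $j\le-L$ and $p^i_j=0$ for $j\ge L$. Under each rule, $\sigma r^{-j}\le r^L$.

Apply rule $i$ during $[\gamma t_{i-1},\gamma t_i)$, and apply rule 1 also before $\gamma t_0$. For the moment we allow $X_1$ and $X_2$ to become negative.

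*Step 1: tracking.* We write *w.h.p.* if the probability of failure decreases faster than every power of $\gamma$. By Burkholder's inequality, a compensated jump process with bounded jumps and rates is w.h.p. $O(\gamma^{0.55})$ uniformly on $[0,\gamma T]$.

Let $\zeta$ be the first time with $\hat Y\le L$. Station 1 idles before $\zeta$, so $\zeta=\gamma t_0+O(\gamma^{0.55})$ w.h.p. After $\zeta$ we have $-k_\gamma\le\hat Y\le L$. Also,

$$\mathcal A^ur^{-y}=(r-1)\big(\sigma r^{-y}-1\{y=0\}\big),\qquad \sigma r^{-y}\le C/\gamma .$$

Hence the time spent in $\{Y=0\}$ before $\gamma T$ is w.h.p. $O(\gamma^{0.55})$.

Fix $i$ and a bounded function $g$ on $\mathbb Z$. Write $p=p^i$ and $\bar g=\sum_jp_jg(j)$. Define $\psi$ by $\psi(0)=0$ and

$$\psi(j)-\psi(j-1)=\begin{cases}p_j^{-1}\sum_{j'<j}p_{j'}\big(\bar g-g(j')\big),&p_j>0,\\[2pt] g(j)-\bar g,&p_j=0.\end{cases}$$

These increments are bounded, since $p_j$ is proportional to $r^j$ for $j\le-L$. Under rule $i$ the upward rate at level $j$ is $p_{j+1}/p_j$. So $\psi(\hat Y)$ has drift $\bar g-g(\hat Y)$ when $Y>0$, and bounded drift when $Y=0$. After $\zeta$ we have $\psi(\hat Y)=O(\log\gamma)$. Thus w.h.p., uniformly for $t\in[t_{i-1},t_i]$,

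$$\int_{\gamma t_{i-1}}^{\gamma t}g(\hat Y)\,dt'=\gamma(t-t_{i-1})\bar g+O(\gamma^{0.55}). \tag{17}$$

For $g=ru_1$ and $g=su_2$ the means are $\theta(P^i)$ and $1-\theta(P^i)$. Hence w.h.p.

$$\sup_{t\le T}\big|X(\gamma t)-\gamma\xi[\theta](t)\big|=O(\gamma^{0.55}). \tag{18}$$

The policy $\pi^\gamma$ follows the rules above only until

$$\tau'=(\gamma T-\gamma^{0.6})\wedge\inf\{t\mid\min(X_1(t),X_2(t))\le\gamma^{1/2}\}.$$

For large $\gamma$ this is admissible and $\tau'<\tau$. By (16) and (18), w.h.p.

$$\tau'=\gamma T-\gamma^{0.6},\qquad W(\tau')=O(\gamma^{0.6}),\qquad Y(\tau')=O(\log\gamma). \tag{19}$$

In particular $X^\gamma\Rightarrow\xi[\theta]$, whatever is done after $\tau'$.

*Step 2: the final phase.* After $\tau'$ we keep $u_3=1\{y>0\}$. Station 1 works at full capacity on a non-empty buffer if $s^y<w$ and $y<w$, and idles otherwise. When it works, $v\ge s$. When it idles, $ws^{-y}\le C$. So (11) gives $\eta w+\mathcal A^uH_s\le C$. Moreover,

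$$y+\mathcal A^u\tfrac{y(y+1)}2=v(y+1)\le r(1+\log_sw).$$

For $\Psi=(1+\gamma^{-1/4})H_s+\frac12y(y+1)$ we obtain

$$c+\mathcal A^u\Psi\le-\gamma^{-1/4}\eta w+C(1+\log w).$$

For large $\gamma$ this is negative whenever $w>\gamma^{2/5}$. Since $\Psi\ge0$, the expected cost between $\tau'$ and $\tau$ is at most $E\Psi(X(\tau'))$. Therefore

$$K_\gamma(\pi^\gamma)\le\Phi(n^\gamma)+E\int_0^{\tau'}(c+\mathcal A^u\Phi)\,dt+E(\Psi-\Phi)(X(\tau')).$$

We have $\Psi-\Phi\le C(\gamma^{-1/4}w^2+w+y^2)$. By (19) the last term is at most $o(\gamma)$. Here and below, the events on which the w.h.p. estimates fail are negligible by the Cauchy–Schwarz inequality and the Poisson bound on $W$.

*Step 3: the main phase.* Before $\tau'$ we have $\rho=0$ in (12), and the term containing $\alpha-ru_3$ is at most $C\,1\{y=0\}$. The constant terms are accounted for in (13). It remains to integrate

$$\min(\hat Y,L)+\frac\eta\delta Wr^{-Y}\sigma .$$

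By (18), the integral over $[0,\gamma t_0]$ is w.h.p. at most $\gamma Lt_0+o(\gamma)$. On the $i$-th interval, for any fixed $L'>0$, the integrand is w.h.p. at most

$$\max\big(-L',\min(\hat Y,L)\big)+z_i\,r^{-\hat Y}\sigma+o(1).$$

Both $\max(-L',\min(j,L))$ and $r^{-j}\sigma$ are bounded functions of the level. Their means under $p^i$ are $\sum_j\max(-L',j)p^i_j$ and $\kappa(P^i)$. Apply (17) and (13), and let first $\gamma$ and then $L'$ tend to infinity. □

**Theorem 7:**
If $\phi_\gamma\to\phi$ along a sequence $\gamma\to\infty$, then $\limsup_\gamma\inf_\pi R_\gamma(\pi)\le J^*_\phi$.

*Proof:* For $\varepsilon\in(0,1)$ let $\tilde\theta=(1-\varepsilon)\theta^\phi+\varepsilon\bar\theta$. Its trajectory satisfies a bound of the form (16).

Replace $\tilde\theta$ by its averages over the intervals of an equidistant partition of $[t_0,T]$. The averages are positive. The new trajectory is the linear interpolation of the old one, so (16) is preserved. By Lemma 2 c), choose $P^i$ such that $\theta(P^i)$ is the $i$-th average and $\Gamma_z(P^i)=F(z,\theta(P^i))$ at $z=z_\phi(t_{i-1})$. Lemma 6, Jensen's inequality and (7) give

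$$\limsup_\gamma\inf_\pi R_\gamma(\pi)\le J_\phi(\tilde\theta)+\frac r{r-1}\sum_i\int_{t_{i-1}}^{t_i}\log\frac{T-t_{i-1}}{T-t}\,dt .$$

The sum tends to zero with the mesh. Finally $J_\phi(\tilde\theta)\le(1-\varepsilon)J^*_\phi+\varepsilon J_\phi(\bar\theta)$, and we let $\varepsilon\to0$. □

## 7 Fluid limits of optimal decision rules

We now combine the two bounds. This way of selecting a minimizer by a lower order term is standard in the calculus of variations (cf. Anzellotti/Baldo (1993)). In our case the selecting functional depends on the phase.

**Theorem 8:**
Consider the network of section 2 and a state $x$ with $x_1,x_2>0$, $x_3\ge0$.

a) As $\gamma\to\infty$,

$$V(n^\gamma)=V^F(n^\gamma)+\gamma\big[(T-t_0)\lfloor\log_r\gamma\rfloor+B+J^*_{\phi_\gamma}\big]+o(\gamma),$$

and $h(n^\gamma)=V(n^\gamma)-\gamma GT+o(\gamma)$.

b) Let $f^*$ be any optimal rule. If $\phi_\gamma\to\phi$ along a sequence $\gamma\to\infty$, then under $f^*$

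$$\sup_{t\le T}|X^\gamma(t)-\xi^\phi(t)|\to0\quad\text{in probability.}$$

*Proof:* By (7), $J^*_\phi$ is continuous in $\phi$. So for a), too, it suffices to consider sequences with $\phi_\gamma\to\phi$. By (2),

$$\inf_\pi K_\gamma(\pi)\le V(n^\gamma)\le\inf_\pi K_\gamma(\pi)+C\gamma^{4/5}. \tag{20}$$

Choose $\pi^\gamma$ within 1 of this infimum. Theorem 7 gives $\limsup R_\gamma(\pi^\gamma)\le J^*_\phi$, and Lemma 4 gives $E^{\pi^\gamma}\tau=\gamma T+o(\gamma)$.

By (1), every policy satisfies

$$h(n^\gamma)\le E\int_0^{\tau\wedge t}\big(c(X)-G\big)\,dt'+E\,h(X(\tau\wedge t)),$$

with equality for $f^*$. We let $t\to\infty$. For large $\gamma$ we have $c-G\ge c/2$ before $\tau$. Under $f^*$, the inequality $h\ge0$ and monotone convergence give $K_\gamma(f^*)<\infty$ and the first inequality in (21). Under $\pi^\gamma$, Dynkin's formula for $w^2$ shows that $EW(\tau\wedge t)^2\to EW(\tau)^2\le\gamma^{4/5}$. With (2) this gives the second inequality:

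$$K_\gamma(f^*)-G\,E^{f^*}\tau\ \le\ h(n^\gamma)\ \le\ K_\gamma(\pi^\gamma)-G\,E^{\pi^\gamma}\tau+C\gamma^{4/5}. \tag{21}$$

Thus Lemma 4 also applies to $f^*$. We get $E^{f^*}\tau=\gamma T+o(\gamma)$, and hence $R_\gamma(f^*)\le R_\gamma(\pi^\gamma)+o(1)$.

Take any subsequence along which $X^\gamma$ converges in distribution under $f^*$. By Theorem 5 the limit is $\xi[\theta]$ for a random $\theta\in\Theta$, and

$$J^*_\phi\le EJ_\phi(\theta)\le\liminf R_\gamma(f^*)\le\limsup R_\gamma(\pi^\gamma)\le J^*_\phi .$$

By Theorem 3 a), $\theta=\theta^\phi$ a.s. Tightness now gives b). It also shows that $R_\gamma(f^*)$ and $R_\gamma(\pi^\gamma)$ tend to $J^*_\phi$. Then a) follows from (10), (20) and (21). □

**Corollary 9:**
In the situation of Theorem 8, an optimal rule has a fluid limit at $x$ if and only if $x$ is exceptional. Otherwise its subsequential limits form the non-constant closed curve $\{\xi^\phi\mid1\le\phi\le r\}$. In particular, for Lebesgue-almost every $x\in\mathbb R^3_+$ no optimal rule has a fluid limit.

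*Proof:* Each $\phi\in[1,r)$ is the limit of the phases of $\gamma=\lceil\phi r^k\rceil$. Combine Theorem 8 b) with Theorem 3. □

The next result concerns arbitrary policies, which may depend on the history and on $\gamma$. It covers every scheme whose scaled trajectories converge to a prescribed fluid solution.

**Theorem 10:**
In the situation of Theorem 8, suppose that $x$ is not exceptional. If the policies $\pi^\gamma$ have a fluid limit at $x$, then

$$\limsup_{\gamma\to\infty}\frac{V_{\pi^\gamma}(n^\gamma)-V(n^\gamma)}\gamma\ \ge\ \Delta>0,$$

with $\Delta$ from Theorem 3. There are policies with a fluid limit at $x$ for which this upper limit is finite.

*Proof:* Denote the upper limit by $\Delta'$ and assume that it is finite. Since $K_\gamma(\pi^\gamma)\le V_{\pi^\gamma}(n^\gamma)$, Theorem 8 a) gives

$$R_\gamma(\pi^\gamma)\le J^*_{\phi_\gamma}+\Delta'+o(1).$$

For each $\phi\in[1,r)$ apply Theorem 5 along $\gamma=\lceil\phi r^k\rceil$. The limit $\xi[\theta]$ has the same law for all $\phi$, and it determines $\theta$. Hence $EJ_\phi(\theta)-J^*_\phi\le\Delta'$ for every $\phi\in[1,r)$. Put $\phi=r^\omega$ and integrate over $\omega\in[0,1)$. Tonelli's theorem and Theorem 3 c) give $\Delta\le\Delta'$.

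For the last statement, apply Lemma 6 to a plan with one interval and $\theta(P^1)=\bar\theta$. After $\tau$, empty the network at cost $O(\gamma^{4/5})$, which is possible by (2). The residual cost is bounded above, so the claim follows from Theorem 8 a). □

## 8 The oscillation in special cases

The number $\lambda_m(z_\phi(t))$ is the saving from using a fast job instead of a slow one at time $t$. By Lemma 2 it rises and falls once whenever the remaining time $T-t$ shrinks by the factor $r$. We describe the response of the network in two parameter ranges.

**A. Light load**

**Theorem 11:**
Suppose that $\alpha_1\le\theta_{m+1}<\bar\theta<\theta_m\le1-\alpha_2$. For every $\phi$ there is a $\lambda\in(\ell_m,\ell_{m+1})$ such that

$$\theta^\phi(t)=\begin{cases}\theta_m,&\text{if }\lambda_m(z_\phi(t))>\lambda,\\ \theta_{m+1},&\text{otherwise.}\end{cases}$$

Hence every subsequential limit of an optimal rule has infinitely many breakpoints, which accumulate at $T$.

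*Proof:* As $\lambda$ runs from $\ell_m$ to $\ell_{m+1}$, the mean of the displayed function moves continuously from $\theta_m$ to $\theta_{m+1}$. Choose $\lambda$ so that the mean is $\bar\theta$. Then $\xi_1$ and $\xi_2$ are non-increasing on $[t_0,T]$ and vanish at $T$, so the function belongs to $\Theta$.

Since $\lambda_{m-1}\le\ell_m<\lambda<\ell_{m+1}\le\lambda_{m+1}$, it minimizes $F(z_\phi(t),\theta)+\lambda\theta$ for every $t$. All elements of $\Theta$ have the same integral, so it minimizes $J_\phi$. The last statement follows from Lemma 2 a). □

**B. Heavy load**

**Theorem 12:**
Suppose that $\theta_{m+1}<\alpha_1<1-\alpha_2<\theta_m$. Then no state is exceptional. Let $[t',t'']\subset[t_0,T)$.

a) If $\lambda_m(z_\phi(t))$ is strictly increasing on $[t',t'']$, then on this interval

$$\xi_1^\phi(t)\ge\min\big\{(\alpha_1-\theta_{m+1})(t-t'),\ \delta(T-t),\ (\theta_m-\alpha_1)(t''-t)\big\}.$$

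b) If it is strictly decreasing on $[t',t'']$, then on this interval

$$\xi_2^\phi(t)\ge\min\big\{(\theta_m-1+\alpha_2)(t-t'),\ \delta(T-t),\ (1-\alpha_2-\theta_{m+1})(t''-t)\big\}.$$

*Proof:* The first assertion follows from (4). For a), let $\psi$ be the right-hand side and $g=(\psi-\xi_1^\phi)^+$. Then $g(t')=g(t'')=0$. Adding $g$ to $\xi_1^\phi$ and subtracting it from $\xi_2^\phi$ on $[t',t'']$ gives the trajectory of $\tilde\theta=\theta^\phi-\dot g\in\Theta$.

Almost everywhere on $\{g=0\}$ we have $\tilde\theta=\theta^\phi$. Almost everywhere on $\{g>0\}$, $\tilde\theta$ takes one of the values $\theta_{m+1}$, $1-\alpha_2$, $\theta_m$. At each of them $-\lambda_m(z)$ is a subgradient of $F(z,\cdot)$. Therefore

$$0\le J_\phi(\tilde\theta)-J_\phi(\theta^\phi)\le\int_{t'}^{t''}\lambda_m(z_\phi(t))\,\dot g(t)\,dt=-\int_{t'}^{t''}g(t)\,d\lambda_m(z_\phi(t)).$$

This forces $g\equiv0$. For b), exchange the roles of the buffers. Then $\tilde\theta=\theta^\phi+\dot g$ takes the values $\theta_m$, $\alpha_1$, $\theta_{m+1}$ on $\{g>0\}$, and both integrals change sign. □

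Whenever the minimum in Theorem 12 equals $\delta(T-t)$, the entire backlog lies in one buffer. We apply this to the data announced in the introduction:

$$r=4,\quad s=2,\quad \eta=1,\quad \alpha_1=0.65,\quad\alpha_2=0.3,\quad x=(1,1,0).$$

Here $\delta=0.05$, $T=40$, $N_0=4/3$, $N_1=10/3$ and $\theta_1=0.4$, so Theorem 12 applies with $m=0$. We have $\mathcal Z_0=\{\frac49\,4^k\}$ and $\mathcal Z_1=\{\frac{10}9\,4^k\}$. Thus $\lambda_0(z)$ decreases on $[\frac{160}9,\frac{256}9]$ and increases on $[\frac{256}9,\frac{640}9]$. At time $t=18$ the total backlog is $1.1$.

For $\phi=1$ we have $z_\phi(t)=40-t$, and part a) applies on $[\frac{104}9,\frac{200}9]$. At $t=18$ the three entries of the minimum are $\frac{29}{18}$, $1.1$ and $\frac{133}{90}$. Hence $\xi^1(18)=(1.1,0,0)$.

For $\phi=2$ we have $z_\phi(t)=2(40-t)$, and part b) applies on $[\frac{40}9,\frac{232}9]$. The entries are $\frac{61}{15}$, $1.1$ and $\frac73$. Hence $\xi^2(18)=(0,1.1,0)$.

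The numbers $4^k$ and $2\cdot4^k$ have the phases 1 and 2. Statement (iv) of the introduction now follows from Theorem 8 b).

**Remark:**
The rates in our results range over an open set. The only equality imposed on the data is $c_1=c_2$, which holds whenever holding costs are charged by station. Some tie in the fluid problem is unavoidable, since a unique fluid solution forces convergence. We have not treated the discounted criterion, and we leave open whether the same phenomenon occurs in a network in which all holding costs are equal.
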